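# The Number of Neighbors of the Origin for Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarf's neighbors of the origin form a test set for the integer programs that share a matrix $A$ of coefficients. Their number is not bounded in terms of the dimensions of $A$. We ask how often it is large when $A=Mg$, where $g$ is a basis of a Haar random lattice and $M$ is a fixed $m$ by $n$ matrix ($m>n\ge2$, $m\ge4$) with nonzero maximal minors and a positive linear dependence among its rows.

We show that the probability of more than $T$ neighbors is $T^{-\kappa}$, up to a power of $\log T$, for an explicit $\kappa$ depending only on $m$ and $n$. The mean is finite if and only if $m<2n$. Among $n+1$ by $n$ matrices, the variance is infinite only in the four by three case, where the probability has exact order $T^{-2}$. The case $m=n+1$ also gives the limiting distribution of the number of minimal relations of a numerical semigroup with $m$ uniformly random generators.

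## 1 Introduction

One way to certify a solution of an integer program is to check that no move from a fixed list improves it. The cost of the certificate is the length of the list. When long lists are known to exist, it is natural to ask whether they are common or exceptional.

Scarf [1981] attached such a list to an $m$ by $n$ matrix $A$ whose rows are the constraints and the objective function. A nonzero integer point $x$ is a neighbor of the origin if the smallest body $\{z:Az\le b\}$ containing $0$ and $x$ has no integer point in its interior. A three by two matrix in general position has six neighbors, but a four by two matrix may have arbitrarily many. For four by three matrices in general position, Scarf [1985] placed the neighbors on three parallel planes. Shallcross [1989] divided space into cones according to the signs of the constraints, and characterized the neighbors in each cone of a four by three matrix. Barvinok and Woods [2003] showed how to count neighbors in polynomial time when the dimensions are fixed.

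These results concern individual matrices. We ask instead how many neighbors each of Shallcross's cones contains for a typical matrix. A unimodular change of variables does not affect the count, so the natural model is $A=Mg$, with $M$ fixed and $g\mathbf Z^n$ drawn from the invariant probability measure on lattices. We assume that the $n$ by $n$ minors of $M$ are nonzero and that $\pi M=0$ for a positive vector $\pi$.

The closest earlier work concerns large lattice-free bodies. Marklof [2010] showed that the covering radius of a random lattice governs random Frobenius numbers, and Strömbergsson [2012] found the tail of this radius. Since every neighbor lies within a constant multiple of the covering radius, it follows that more than $T$ neighbors occur with probability $O(1/T)$. This does not decide whether the mean is finite, and we know of no better bound. Strömbergsson [2011] estimated the probability that a random lattice avoids a given convex set, by rescaling the set and passing to a sublattice of lower rank. We borrow that method in Lemmas 7 and 8. The added difficulty here is that many neighbors mean many empty bodies for the same lattice.

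We determine the exponent of the tail for every cone. A cone with only one constraint of some sign almost surely has at most one neighbor. Otherwise let $p$ and $q$ be the numbers of positive and negative constraints, each capped at $n$. The exponent is $n-1$ if $p$ or $q$ is two, and
$$\frac{n-1}{p-1}+\frac{n-1}{q-1}-1$$
in all other cases. Our upper and lower bounds differ by a power of $\log T$, which we remove in the four by three case. The upper bound rests on a comparison that allows the positive and the negative constraints to be treated as independent random half-spaces.

Peeva and Sturmfels [1998] identified the neighbors of a generic lattice with the minimal generators of its ideal. A numerical semigroup with three generators has at most three minimal relations [Herzog 1970], while with four generators there is no bound [Bresinsky 1975]. For a fixed number $m\ge4$ of generators drawn uniformly from a long interval, we find that the number of relations has a limiting distribution with finite mean, and with infinite variance exactly when $m=4$.

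## 2 Generalities

Let $m>n\ge2$, let $M$ satisfy the two assumptions above, and write $a^i$ for its rows. Rather than multiply $M$ by $g$, we keep $M$ and replace $\mathbf Z^n$ by the lattice $L=g\mathbf Z^n$.

We write $X\ll Y$ for $X\le CY$, and $X\asymp Y$ when also $Y\ll X$. Positive constants $C,c$ may change from line to line. They depend only on $M$, on dimensions, and on parameters declared to be fixed.

**Define:** A point $y$ *dominates* $x$ if $a^iy<\max(a^ix,0)$ for all $i$. A nonzero $x\in L$ is a *neighbor* if no point of $L$ dominates it. The number of neighbors is $N$.

This is Shallcross's formulation. The neighbors are symmetric about the origin, since $y$ dominates $x$ exactly when $y-x$ dominates $-x$. Their number is unchanged by dilating $L$ or by scaling rows of $M$ by positive factors.

For a set $I$ of constraints with complement $J$, let
$$K^+=\{y:a^iy>0\ \ \forall i\in I\},\qquad K^-=\{y:a^jy<0\ \ \forall j\in J\},\qquad K_I=K^+\cap K^-.$$
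Let $N_I$ be the number of neighbors in $K_I$. For $x\in K_I$,
$$y\text{ dominates }x\iff y\in K^-\text{ and }x-y\in K^+.\tag{1}$$
Let $U^+$ and $U^-$ be the common kernels of the rows in $I$ and in $J$. Their codimensions are
$$p=\min(|I|,n),\qquad q=\min(|J|,n).$$

The *density* of a lattice is the reciprocal of its covolume in its span. For a lattice of rank $k$, density $S$ and successive minima $\lambda_1\le\dots\le\lambda_k$, we use the classical estimates
$$S\asymp\prod_i\lambda_i^{-1},\qquad \#\{\text{points of norm}\le R\}\asymp\prod_i\max(1,R/\lambda_i).\tag{2}$$
Also, every point of the span is within $k\lambda_k/2$ of the lattice. A sublattice is *primitive* if it is the intersection of the lattice with a subspace.

**Define:** A *random lattice* of rank $k$ and density $S$ is one drawn from the $SL_k(\mathbf R)$-invariant probability measure on such lattices. Expectation for this measure is written $\mathbf E_{k,S}$.

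An invertible linear image of a random lattice is again a random lattice. In particular, when $m=n+1$ the distribution of $N$ does not depend on $M$: once the rows are scaled to sum to zero, all choices of $M$ have the same column space.

We need Siegel's mean value formula [1945], together with its standard extension obtained by decomposing Haar measure along a maximal parabolic subgroup (see [Thunder 1998]).

**Theorem 1** (Mean value formulas) *Let $L$ be a random lattice of rank $k\ge2$ and density $V$.*

*(a) The expected number of nonzero points of $L$ in a measurable set is $V$ times its volume.*

*(b) Let $1\le j<k$, and let $L/\Gamma$ denote the projection of $L$ orthogonal to a sublattice $\Gamma$. For measurable $F\ge0$,*
$$\mathbf E\sum_\Gamma F(\Gamma,L/\Gamma)=c_{k,j}V^j\int_0^\infty\!\!\int \mathbf E\,F(\Gamma,\Lambda)\,dW\;S^{-k}\,\frac{dS}{S}.\tag{3}$$
*The sum is over primitive sublattices of rank $j$. On the right, $W$ is a uniformly distributed subspace of dimension $j$, and $\Gamma\subset W$ and $\Lambda\subset W^\perp$ are independent random lattices of densities $S$ and $V/S$.*

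By (a), almost surely no nonzero lattice point lies on a hyperplane $a^ix=0$, and then $N=\sum_IN_I$.

**Proposition 2** *Every neighbor satisfies $|x|\ll\lambda_n(L)$.*

**Proof:** First, every $x\ne0$ is dominated by some real point. Otherwise, by linear programming duality, there is a nonzero $\mu\ge0$ with $\mu M=0$ and $\sum\mu_i\max(a^ix,0)\le0$. Then $\mu_i=0$ wherever $a^ix>0$, and $\mu Mx=0$ forces $\mu_i=0$ wherever $a^ix<0$. The remaining rows vanish at $x$, so there are fewer than $n$ of them and they are independent. This is a contradiction.

By compactness of the unit sphere, the points dominating $x$ therefore include a ball of radius $c|x|$. For a neighbor this ball misses $L$, so $c|x|\le n\lambda_n/2$. $\square$

The next observation is contained in Lemmas 3 and 6 of [Shallcross 1989] for the matrices considered there.

**Proposition 3** *If $y\in L\cap K_{\{i\}}$, then every neighbor $x$ has $|a^ix|\le a^iy$. Hence $N_I\le1$ almost surely when $|I|=1$ or $|J|=1$.*

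**Proof:** The point $y$ dominates every $x$ with $a^ix>a^iy$, and the neighbors are symmetric. Two neighbors in $K_{\{i\}}$ would thus have the same value of $a^i$, which has probability zero. $\square$

## 3 The m by n case

Fix $I$ with $K_I$ nonempty and $|I|,|J|\ge2$. Put
$$\kappa_I=\begin{cases}n-1&\text{if }\min(p,q)=2,\\[4pt] \dfrac{n-1}{p-1}+\dfrac{n-1}{q-1}-1&\text{if }p,q\ge3.\end{cases}\tag{4}$$
In both cases $1\le\kappa_I\le n-1$.

**Theorem 4** *For a random lattice and all $T\ge2$,*
$$T^{-\kappa_I}\ll\Pr(N_I>T)\ll T^{-\kappa_I}(\log T)^C.$$

We prove this in five lemmas, of which the first two give the lower bound. For those two, let
$$\ell=\sum_{i\in I}\pi_ia^i=-\sum_{j\in J}\pi_ja^j.$$
Fix $x_0\in K_I$ with $\ell x_0=1$, and a closed ball $B\subset K_I$ of radius $\rho$ about $x_0$. The bodies $\{z:Mz\le b\}$ are bounded, so we may fix $R$ such that $|y|<R$ and $|x-y|<R$ whenever $y$ dominates a point $x\in B$. It suffices to produce $\gg T$ neighbors with the stated probability for large $T$, and we are free to choose the density of $L$.

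**Lemma 5** $\Pr(N_I>T)\gg T^{1-n}$.

**Proof:** The subspaces $U^\pm$ have dimension at most $n-2$, so there is a unit vector $d_0\in\ker\ell$ outside both. The rows in $I$ take both strict signs at $d_0$, and so do the rows in $J$. The same holds for every $d$ whose direction is near $d_0$.

For such $d$ and any $x\in K_I$, no point $y=sx+td$ with $s\in\mathbf Z$ and $t\in\mathbf R$ dominates $x$. If $s\le0$, choose $j\in J$ with $t\,a^jd\ge0$, so that $a^jy\ge0$. If $s\ge1$, choose $i\in I$ with $t\,a^id\ge0$, so that $a^iy\ge a^ix$.

Let $\bar x_0\ne0$ be the projection of $x_0$ on $d_0^\perp$. Complete it by long orthogonal vectors to a basis of a lattice $\Lambda_0\subset d_0^\perp$ whose points of norm at most $R+1$ are all multiples of $\bar x_0$. Let $L$ be random, with density $V$ equal to $T$ times that of $\Lambda_0$.

Suppose $L$ has a primitive vector $d$ such that $(d/|d|,\,L/\mathbf Zd)$ lies in a small fixed neighborhood of $(d_0,\Lambda_0)$. Then $|d|\asymp1/T$, and $L/\mathbf Zd$ has a vector $\bar x$ near $\bar x_0$ whose integer multiples include all its points of norm below $R$. The line over $\bar x$ contains $\gg T$ points $x\in L\cap B$. A lattice point dominating such an $x$ would project to a multiple of $\bar x$, and so would have the form just excluded. All these points are therefore neighbors.

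By (3) with $j=1$, the expected number of such $d$ is $\asymp VT^{-n}\asymp T^{1-n}$. For large $T$ there is at most one, since the nonzero points of $L/\mathbf Zd$ have norm $\gg1$. $\square$

**Lemma 6** *If $p,q\ge3$, then $\Pr(N_I>T)\gg T^{-\kappa_I}$.*

**Proof:** Let $E^+$ and $E^-$ be the spans of the rows in $I$ and in $J$. For a small constant $\eta$, put
$$\delta_+=\eta T^{-1/(p-1)},\qquad\delta_-=\eta T^{-1/(q-1)}.$$
Let $\Omega$ be the set of linear forms within $\eta$ of $\ell$, within $\delta_+$ of $E^+$, and within $\delta_-$ of $E^-$. The two spans contain $\ell$, and their sum is the whole dual space. Thus, once $\eta$ is fixed,
$$\operatorname{vol}\Omega\gg\delta_+^{\,n-p}\,\delta_-^{\,n-q}\gg T^{1-\kappa_I}.\tag{5}$$

If $\eta$ is small, each $w\in\Omega$ can be written as $\sum_{i\in I}\pi_i'a^i+e$ with $\pi_i'\ge\pi_i/2$ and $|e|\le\delta_+$. For $y\in K^+$ with $|y|<R$, this gives
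$$wy\ge\tfrac12\sum_{i\in I}\pi_ia^iy-R\delta_+>-1.\tag{6}$$
If moreover $wy=0$, then $y$ is within $O(\delta_+)$ of $U^+$. Such points lie in a hyperplane section of a box with $p$ sides $O(\delta_+)$ and $n-p$ sides $O(1)$, so they fill an $(n-1)$-dimensional volume $O(\delta_+^{p-1})$. The corresponding statements hold for $K^-$. None of these implied constants depends on $\eta$.

Let $L$ be random of density $T$. A primitive vector $w\in\Omega$ of the dual lattice determines $\Gamma=L\cap\ker w$, of density $T/|w|\asymp T$. Call $w$ *good* if $\Gamma$ has no point of norm below $R$ in $K^+\cup K^-$, and $\lambda_{n-1}(\Gamma)\le CT^{-1/(n-1)}$. By Theorem 1(a), a random lattice of this density in $\ker w$ fails the first condition with probability $O(\eta^2)$. We may therefore fix $\eta$ and $C$ so that it meets both with probability at least $1/2$.

Under the substitution $S=T/|w|$, the measure in (3) for $j=n-1$ becomes a constant times $T^{-1}dw$. By (5), the expected number of good $w$ is $\gg T^{-\kappa_I}$. For large $T$ there is at most one, because any dual vector in $\Omega$ must vanish on the $n-1$ short vectors spanning $\ker w$.

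Suppose $w$ is good. By (6) and its counterpart, $wy\ge1$ for all lattice points $y\in K^+\cup K^-$ of norm below $R$. By (1), every point of $L\cap B$ that is dominated by a lattice point has $wx\ge2$. The plane $wx=1$ contains a translate of $\Gamma$ and, for small $\eta$, passes within $\rho/2$ of $x_0$. It thus contains $\gg T$ points of $L\cap B$, all of them neighbors. $\square$

For the upper bound we begin with a way of lowering the rank.

**Lemma 7** *Fix $k\ge2$ and $0<\rho\le1\le R$. Let $h\ge0$ be a measurable function on lattices of all ranks, invariant under isometries, with $h(L)\le h(\Gamma)$ whenever $\Gamma\subset L$. Let $\mathcal S_T$ be the event that $L\subset\mathbf R^k$ misses some ball of radius $\rho$ and has at least $T$ points of norm at most $R$. There is $c>0$ such that, whenever $T_0=c\max(T,V)>1$,*
$$\mathbf E_{k,V}\big[h\,\mathbf 1_{\mathcal S_T}\big]\ll\sum_{j=1}^{k-1}\int_{T_0}^\infty S^{j-k}\,\mathbf E_{j,S}[h]\,\frac{dS}S.$$

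**Proof:** Let $L\in\mathcal S_T$. Let $\Gamma$ be its intersection with the span of its vectors of norm at most $\rho/k$. Let $j$ be the rank of $\Gamma$ and $S$ its density, with $S=1$ if $j=0$. The empty ball forces $j<k$.

The minima of $\Gamma$ are the first $j$ minima of $L$, so $S\asymp\prod_{i\le k}\max(1,1/\lambda_i)$. By (2), $S\ge c\max(T,V)=T_0$, and in particular $j\ge1$. Bound $h(L)$ by the sum of $h(\Gamma)$ over all primitive sublattices of ranks $1,\dots,k-1$ and density at least $T_0$. Now apply (3), using $V^j\ll S^j$. $\square$

**Define:** A matrix $G$ *misses* a lattice if no lattice point $y$ with $|y|\le1$ has $Gy>0$ in every coordinate. Let $P_q(L)$ be the probability that a matrix with $q$ independent standard Gaussian rows misses $L$.

Only the directions of the rows matter, so they may equally be drawn uniformly from a ball about the origin. A Gaussian row restricts to a Gaussian row on any subspace. Hence $P_q$ does not depend on the ambient space, and it has the properties required of $h$ in Lemma 7.

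**Lemma 8** *For fixed $q\ge2$ and $k\ge1$, and all $S\ge1$,*
$$\mathbf E_{k,S}\big[P_q^{\,q-1}\big]\ll S^{\,q-1-k}(\log2S)^C.$$

**Proof:** We use induction on $k$. The bound is trivial for $k<q$, so let $r=k-q+1\ge1$. We first treat well-conditioned matrices, and then reduce the others to these by a change of coordinates.

Let $\mathcal Z$ be the set of $q$ by $k$ matrices whose $q$ singular values lie in $[1/2,2]$. Let $Q(L)$ be the volume of the set of $Z\in\mathcal Z$ that miss $L$. Then $Q\ll P_q\le1$. For $Z\in\mathcal Z$, the set $\{y:|y|\le1,\ Zy>0\}$ contains a ball of radius $\rho=1/(10\sqrt q)$. So $Q$ vanishes outside the event $\mathcal S_1$. For large $V$, Lemma 7 and the induction hypothesis give
$$\mathbf E_{k,V}\big[Q^{q-1}\big]\ll\sum_{j<k}\int_{cV}^\infty \sigma^{j-k}\,\sigma^{q-1-j}(\log2\sigma)^C\,\frac{d\sigma}\sigma\ll V^{-r}(\log V)^C.$$
Since $Q$ is bounded, for all $V>0$ we have
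$$\big(\mathbf E_{k,V}[Q^{q-1}]\big)^{1/(q-1)}\ll\min\big(1,V^{-r/(q-1)}\big)\,\big(\log(2+V)\big)^C.\tag{7}$$

For a $q$ by $k$ matrix $G$ of rank $q$, let $\varepsilon_G$ be its $q$th singular value. Let $\Psi_G$ be the positive definite matrix with
$$|\Psi_Gy|^2=\varepsilon_G^2|y|^2+|Gy|^2.$$
With $\|\cdot\|$ denoting the operator norm, we claim that every lattice $L$ satisfies
$$P_q(L)\ll\int_{\|G\|\le2}Q\big(\varepsilon_G^{-1}\Psi_GL\big)\,dG.\tag{8}$$

Let $\mathcal H$ be the set of matrices $H$ of rank $q$ with $\|H\|\le1$ that miss $L$. Then $P_q(L)\ll\operatorname{vol}\mathcal H$. To each $H\in\mathcal H$ attach the cell
$$\mathcal C(H)=\{H+Y\Psi_H:\|Y\|\le1/10\},$$
whose volume is a constant times $(\det\Psi_H)^q$. For $G\in\mathcal C(H)$,
$$|Gy-Hy|\le\tfrac1{10}|\Psi_Hy|\le\tfrac1{10}\big(\varepsilon_H|y|+|Hy|\big).$$
Thus $\|G\|\le2$, and the minimax formula for singular values gives $0.8\,\varepsilon_H\le\varepsilon_G\le1.2\,\varepsilon_H$. Consequently
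$$0.7\,|\Psi_Hy|\le|\Psi_Gy|\le1.3\,|\Psi_Hy|,$$
and $\det\Psi_G\asymp\det\Psi_H$. The singular values of $H\Psi_H^{-1}$ lie in $[1/\sqrt2,1]$, so $H\Psi_G^{-1}\in\mathcal Z$. Exchanging the order of integration and substituting $H=Z\Psi_G$, we obtain
$$\operatorname{vol}\mathcal H\ll\int_{\mathcal H}\int_{\mathcal C(H)}\frac{dG\,dH}{(\det\Psi_G)^q}\le\int_{\|G\|\le2}\operatorname{vol}\{Z\in\mathcal Z:Z\Psi_G\in\mathcal H\}\,dG.$$
The map $\varepsilon_G^{-1}\Psi_G$ does not decrease norms. So if $Z\Psi_G$ misses $L$, then $Z$ misses $\varepsilon_G^{-1}\Psi_GL$. This proves (8).

If $G$ has singular values $2\ge\sigma_1\ge\dots\ge\sigma_q=\varepsilon_G$, then
$$1\le\det(\varepsilon_G^{-1}\Psi_G)=\prod_{i\le q}(1+\sigma_i^2/\varepsilon_G^2)^{1/2}\ll\varepsilon_G^{\,1-q}.$$
For $L$ random of density $S$, the lattice in (8) is therefore random of density between $cS\varepsilon_G^{q-1}$ and $S$. Put $\varepsilon_0=S^{-1/(q-1)}$. Minkowski's integral inequality and (7) give
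$$\big(\mathbf E_{k,S}[P_q^{q-1}]\big)^{1/(q-1)}\ll(\log2S)^C\int_{\|G\|\le2}\min\big(1,(\varepsilon_0/\varepsilon_G)^r\big)\,dG.$$
If $\varepsilon_G\le t$, some row of $G$ is within $\sqrt q\,t$ of the span of the other $q-1$ rows. The matrices with $\|G\|\le2$ and this property have volume $O(t^r)$. Summing over dyadic ranges of $\varepsilon_G$, we find that the last integral is $O(\varepsilon_0^r\log2S)$. Raising to the power $q-1$ completes the induction. $\square$

We now return to $M$. Given positive numbers $\beta_i$, put $b^i=a^i/\beta_i$ for $i\in I$ and $b^j=-a^j/\beta_j$ for $j\in J$.

**Define:** A *box* is a set $D=\{x:2<b^ix\le4\text{ for all }i\}$.

The boxes for which all $\beta_i$ are powers of two partition $K_I$.

**Lemma 9** *For $T\ge2$, the probability that a given box contains at least $T$ neighbors is $\ll T^{-\kappa_I}(\log T)^C$, with constants independent of the box.*

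**Proof:** We may assume that $T$ is large and that the box $D$ contains a real point $z$. Give $\mathbf R^n$ the norm $|y|^2=\sum_i(b^iy)^2$. In this norm $D$ lies within $4\sqrt m$ of the origin, and $U^+$ is orthogonal to $U^-$. Choose orthonormal coordinates in which $U^+$ and $U^-$ are fixed coordinate subspaces. In these coordinates $L$ is a random lattice of some density $V$, on which our bounds will not depend.

Let $x\in D$ be a neighbor and let $y\in L$ have $|y|\le2$. Then $x-y\in K_I$. By (1), $y\in K^-$ would dominate $x$, and $y\in K^+$ would make $x-y$ dominate $x$. It therefore suffices to bound the probability of the following event $\mathcal A$: the lattice has at least $T$ points of norm at most $4\sqrt m$, and no point of norm at most $2$ in $K^+\cup K^-$.

Let $g\in SL_n(\mathbf R)$ be independent of $L$, with a fixed smooth density supported where $g$ and $g^{-1}$ are within $1/(5\sqrt m)$ of the identity. Then $g^{-1}L$ has the same distribution as $L$. The pairs of subspaces of codimensions $p$ and $q$ with zero intersection form an open orbit of $SL_n(\mathbf R)$ in the product of the two Grassmannians. So $g\mapsto(gU^+,gU^-)$ is a submersion, and this pair has a bounded density with respect to the product $\nu_p\times\nu_q$ of the uniform probability measures.

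Let $\Theta$ be the set of positive multiples of points within distance $1$ of $z$. The ball of radius $2$ about $z$ lies in $K_I$, so
$$gU^\pm+\Theta\subset gK^\pm.$$
Let $\mathcal U_p(L)$ be the set of subspaces $U$ of codimension $p$ for which $U+\Theta$ has no point of $L$ of norm at most $1$. If $g^{-1}L\in\mathcal A$, then $gU^+\in\mathcal U_p(L)$ and $gU^-\in\mathcal U_q(L)$. In that case also $L\in\mathcal S_T$, with $R=5\sqrt m$ and $\rho=1/R$, since the part of $\Theta$ in the unit ball contains a ball of radius $\rho$. Hence
$$\Pr(\mathcal A)\ll\mathbf E_{n,V}\big[\mathbf 1_{\mathcal S_T}\,\nu_p(\mathcal U_p(L))\,\nu_q(\mathcal U_q(L))\big].\tag{9}$$

Next we show that $\nu_p(\mathcal U_p(L))\ll P_p(L)$. The kernel $U$ of a Gaussian $p$ by $n$ matrix $G$ has distribution $\nu_p$. Given $U$, the restriction of $G$ to $U^\perp$ has a rotation invariant density, positive on invertible matrices and the same for every $U$. The projection of $\Theta$ on $U^\perp$ contains a circular cone of angle $\gg1$. So with conditional probability $\gg1$ we have $\{y:Gy>0\}\subset U+\Theta$. If this happens and $U\in\mathcal U_p(L)$, then $G$ misses $L$. The same argument applies to $q$.

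By (9) and Lemma 7,
$$\Pr(\mathcal A)\ll\sum_{k=1}^{n-1}\int_{cT}^\infty S^{k-n}\,\mathbf E_{k,S}[P_pP_q]\,\frac{dS}S.\tag{10}$$
If $\min(p,q)=2$, then $P_pP_q\le P_2$. By Lemma 8, the integrand is $\ll S^{1-n}(\log 2S)^C$.

If $p,q\ge3$, then $\tau=\frac1{p-1}+\frac1{q-1}\le1$. Hölder's inequality and Lemma 8 give
$$\mathbf E_{k,S}[P_pP_q]\le\big(\mathbf E_{k,S}[P_p^{p-1}]\big)^{\frac1{p-1}}\big(\mathbf E_{k,S}[P_q^{q-1}]\big)^{\frac1{q-1}}\ll S^{2-k\tau}(\log2S)^C.$$
The power of $S$ in the integrand is then $2-n+k(1-\tau)$. This is largest at $k=n-1$, where it equals $-\kappa_I$. In both cases (10) gives the lemma. $\square$

To finish the proof of Theorem 4, take $L$ of density one. By Theorem 1(a), $\lambda_1\ge1/T$ except with probability $O(T^{-n})$. In that case $\lambda_n\ll T^{n-1}$, and by Proposition 2 all neighbors have norm $O(T^{n-1})$. The points of that norm with some $|a^ix|<T^{-n^2}$ fill a volume $O(T^{1-2n})$, so we may also discard the event that they include a nonzero lattice point.

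Outside an event of probability $O(T^{-n})$, the neighbors in $K_I$ thus lie in a fixed collection of $O((\log T)^m)$ boxes. If $N_I>T$, one of these holds $\gg T/(\log T)^m$ neighbors. Summing Lemma 9 over the collection gives the upper bound, and Theorem 4 is proved.

It remains to add up the cones. For $r\ge2$ let
$$f(r)=\max\Big(1,\frac{n-1}{r-1}\Big),$$
and for $m\ge4$ put
$$\kappa(m,n)=\min\big\{\,n-1,\ f(\lfloor m/2\rfloor)+f(\lceil m/2\rceil)-1\,\big\}.\tag{11}$$

**Theorem 10** *Let $m\ge4$ and $\kappa=\kappa(m,n)$. For a random lattice and all $T\ge2$,*
$$T^{-\kappa}\ll\Pr(N>T)\ll T^{-\kappa}(\log T)^C.$$
*For $\sigma>0$, the moment $\mathbf E N^\sigma$ is finite if and only if $\sigma<\kappa$. In particular, $\mathbf EN$ is finite if and only if $m<2n$.*

**Proof:** The cone $K_I$ is empty if $I$ or $J$ is empty, and Proposition 3 disposes of the cases $|I|=1$ and $|J|=1$. For the other cones, (4) reads
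$$\kappa_I=\min\{n-1,\ f(|I|)+f(|J|)-1\}.$$
Since $f$ is convex, this is at least $\kappa$, with equality when $|I|=\lfloor m/2\rfloor$.

Some cone with $|I|=\lfloor m/2\rfloor$ is nonempty. Indeed, join a generic point to its negative by a path crossing the hyperplanes $a^ix=0$ one at a time. The number of positive constraints passes from some $r$ to $m-r$ in unit steps.

The tail bounds now follow from Theorem 4, and the statement about moments follows by integration. Finally, $\kappa=1$ exactly when $\lfloor m/2\rfloor\ge n$. $\square$

## 4 The four by three case

For four by three matrices, Shallcross's bounds in Proposition 3 are strong enough to remove the logarithms.

**Theorem 11** *If $m=4$ and $n=3$, then $\Pr(N>T)\asymp T^{-2}$ for $T\ge2$.*

**Proof:** The lower bound is part of Theorem 10. For the upper bound, scale the rows to sum to zero, and use $u_i=a^ix$ to identify $\mathbf R^3$ with the Euclidean space $\{u\in\mathbf R^4:\sum u_i=0\}$. Put
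$$s=\lambda_2/\lambda_1,\qquad t=\lambda_3/\lambda_2.$$
Let $W$ be spanned by independent vectors attaining $\lambda_1$ and $\lambda_2$, let $d$ be the first of them, and let $\Gamma=L\cap W$. Then $\Gamma$ has covolume $\asymp\lambda_1\lambda_2$, and the lattice planes parallel to $W$ have spacing $\asymp\lambda_3$. By Proposition 2, the neighbors lie on $O(1)$ of these planes.

Write $W=\{u:\sum w_iu_i=0\}$, choosing the sign of $w$ at random. After renumbering the constraints, adding a constant to the $w_i$, and scaling, we almost surely have $w=(1,1-\gamma,\gamma',0)$ with $\gamma,\gamma'>0$ and $\gamma+\gamma'<1$. On $W$,
$$u_1=-(1-\gamma)u_2-\gamma'u_3,\qquad u_4=-\gamma u_2-(1-\gamma')u_3.$$
So $(u_2,u_3)$ are coordinates on $W$ that distort lengths by a bounded factor. The same equations show that, on $W$,
$$0<-u_3<\gamma u_2\ \Rightarrow\ u\in K_{\{2\}},\qquad 0<-u_2<\gamma'u_3\ \Rightarrow\ u\in K_{\{3\}}.\tag{12}$$

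Put $\theta=|d_3|/|d|$ and $\theta'=|d_2|/|d|$. The lattice lines of $\Gamma$ parallel to $d$ cross the axis $u_3=0$ at spacing $\asymp\lambda_2/\theta$. Take the first crossing with $u_2>\lambda_1+\lambda_1/\gamma$. On that line, the nearest lattice point with $u_3<0$ has $-u_3\le\lambda_1<\gamma u_2$, and so lies in $K_{\{2\}}$ by (12). There is a similar point in $K_{\{3\}}$. By Propositions 2 and 3, every neighbor satisfies
$$|u_2|\ll\min\Big(\lambda_3,\frac{\lambda_2}\theta+\frac{\lambda_1}\gamma\Big),\qquad |u_3|\ll\min\Big(\lambda_3,\frac{\lambda_2}{\theta'}+\frac{\lambda_1}{\gamma'}\Big).$$
Both right sides are at least $\lambda_2$. The number of points of a lattice plane in this rectangle is therefore at most a constant times its area divided by $\lambda_1\lambda_2$.

The two cases $\theta\le\theta'$ and $\theta'\le\theta$ are symmetric, so consider the first. Then $\theta'\gg1$, and the count gives
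$$N\ll sX+XY,\qquad X=\min\Big(t,\frac1\theta+\frac1\gamma\Big),\quad Y=\min\Big(st,\frac1{\gamma'}\Big).\tag{13}$$

Condition on $L$ up to rotation. The normal of $W$ is then uniformly distributed, so $(\gamma,\gamma')$ has bounded density. Given $W$, the direction of $d$ is uniform in $W$, so $\theta<\xi$ has probability $O(\xi)$. Conditionally, then,
$$\Pr(X>\xi)\ll1/\xi,\qquad \mathbf E\,(XY)^{3/2}\ll t^{1/2}(st)^{1/2}.$$

The probability that the two ratios of minima lie in $[s,2s)$ and $[t,2t)$ is $O((st)^{-2})$. This is the standard estimate from the density $\prod_{i<j}\lambda_i/\lambda_j$ of Haar measure on a Siegel set; see (2.4)–(2.6) of [Strömbergsson 2011]. Sum over powers of two $s,t\ge1$, using $X\le t$ and $Y\le st$:
$$\Pr(sX>T)\ll\sum_{st\gg T}\frac{\min(1,s/T)}{(st)^2}\ll\sum_s\frac{\min(1,s/T)}{\max(s,T)^2}\ll T^{-2},$$
$$\Pr(XY>T)\ll\sum_{st^2\gg T}\frac{s^{1/2}\,t}{(st)^2\,T^{3/2}}\ll\sum_s\frac1{s\,T^2}\ll T^{-2}.$$
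Together with (13), these prove the theorem. $\square$

## 5 The case of a numerical semigroup

Let $m=n+1$. For positive integers $v_1,\dots,v_m$ with no common factor, let $\operatorname{rel}(v)$ be the least number of generators of the kernel of the map
$$\mathbf Q[z_1,\dots,z_m]\to\mathbf Q[t],\qquad z_i\mapsto t^{v_i}.$$
This is the number of minimal relations among the generators $v_i$ of a numerical semigroup. We pass from integers to random lattices by a result of Marklof [2010], in the form given as Theorem 3 of [Marklof and Strömbergsson 2013].

**Theorem 12** (Marklof) *Let $\mathcal D\subset\{v:0<v_1,\dots,v_n\le v_m\}$ be bounded, with positive volume and boundary of measure zero. Let $v$ be uniform among the primitive integer vectors in $R\mathcal D$. As $R\to\infty$, the lattice*
$$\Lambda_v=v_m^{-1/n}\{x\in\mathbf Z^n:v_1x_1+\dots+v_nx_n\equiv0\bmod v_m\}$$
*converges in distribution to a random lattice of density one.*

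**Theorem 13** *Fix $m\ge4$, and let $v$ be uniform among the primitive integer vectors in $[1,R]^m$. As $R\to\infty$, $\operatorname{rel}(v)$ converges in distribution to $N/2$, where $N$ is the number of neighbors in the $m$ by $m-1$ case.*

**Proof:** By symmetry we may assume that $v_m$ is largest. Since $\mathcal D$ is arbitrary in Theorem 12, $v/R$ and $\Lambda_v$ are independent in the limit. So the lattice $L_v=\operatorname{diag}(v_1,\dots,v_n)\Lambda_v$, dilated to density one, also converges to a random lattice.

Take the rows of $M$ to be the unit vectors and $-(1,\dots,1)$. Up to positive scaling of the coordinates, $ML_v$ is the lattice of relations $\{x\in\mathbf Z^m:vx=0\}$. In this lattice, $y$ dominates $x$ when $y<x^+$ in every coordinate, where $x=x^+-x^-$ is the decomposition into positive and negative parts.

Whether $y$ dominates $x$ depends only on the signs of $My$ and $M(y-x)$. By Proposition 2, near any given lattice only finitely many pairs $x,y$ need be examined. Hence almost every lattice has a neighborhood on which $N$ is constant and no neighbor lies on a hyperplane $a^ix=0$; compare [Bárány and Scarf 1998]. It follows that $N(L_v)$ converges in distribution to $N$, and that with probability tending to one no neighbor in the lattice of relations has a zero coordinate.

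In that event $\operatorname{rel}(v)=N(L_v)/2$. This is due to Peeva and Sturmfels [1998], and we include the short argument. Give $z_i$ degree $v_i$, and join two monomials of equal degree when they share a variable. Each degree that occurs contributes to $\operatorname{rel}(v)$ one less than the number of components of its graph [Rosales and García-Sánchez 2009].

Monomials in different components have the form $z^{x^+},z^{x^-}$ for a relation $x$. This $x$ is a neighbor, since if $y$ dominated it, $z^{x^+-y}$ would be joined to both.

Conversely, let $x$ be a neighbor, and suppose there is a third monomial $z^{x^+-y}$ of the same degree as $z^{x^+}$ and $z^{x^-}$. Then $y\le x^+$ and $y-x\le(-x)^+$, so $y$ and $y-x$ are neighbors. Since $y$ does not dominate $x$, we have $y_i=x_i^+$ for some $i$. Then $y$ or $y-x$ has a zero coordinate, a contradiction. So the contributing degrees correspond to the pairs $\pm x$ of neighbors, and each contributes one. $\square$

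## 6 Conclusion

For the random matrices considered here, the probability of more than $T$ neighbors is $T^{-\kappa(m,n)}$ up to a power of $\log T$. The first values of (11) are as follows.

| | $m=4$ | $5$ | $6$ | $7$ | $8$ | $9$ | $10$ |
|---|---|---|---|---|---|---|---|
| $n=2$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $n=3$ | 2 | 2 | 1 | 1 | 1 | 1 | 1 |
| $n=4$ | | 3 | 2 | 3/2 | 1 | 1 | 1 |
| $n=5$ | | | 3 | 7/3 | 5/3 | 4/3 | 1 |
| $n=6$ | | | | 19/6 | 7/3 | 23/12 | 3/2 |

When the bodies $Az\le b$ are simplices,
$$\kappa(n+1,n)=\begin{cases}2&n=3,\\ 3&n=4,\text{ or }n\ge5\text{ odd},\\[2pt] 3+\dfrac4{n(n-2)}&n\ge6\text{ even}.\end{cases}$$
Thus, for simplices with $n\ge3$, the mean is always finite, the fourth moment is always infinite, and the variance is infinite only for four by three matrices. By Theorem 13 the same holds for the limiting distribution of the number of relations among $n+1$ random generators.

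We have not determined the power of the logarithm beyond the four by three case, nor shown that the moments of $\operatorname{rel}(v)$ converge along with its distribution.
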